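\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Jreg}{J_{\mathrm{reg}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Mean-field optimal control with singular interactions:\\
the inverse-square threshold and the Gamma-limit for point vortices}
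\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal control, with quadratic control cost, of $N$ agents whose first order dynamics is driven by a singular odd kernel. In dimension $d\ge2$, if the singularity is at most $|x|^{-\alpha}$ with $\alpha<2$, trajectories with bounded cost and converging initial data are compact, without any bound on energies or distances. The control costs then $\Gamma$-converge to the expected mean-field cost at all curves satisfying an integrability condition, which holds for bounded densities.

For identical planar vortices with kernel $x^\perp/|x|^{s+2}$, $0\le s<2$, we prove $\Gamma$-convergence at every continuous curve in the quadratic Wasserstein space. We also prove convergence of the optimal values for well-prepared (for instance independent) samples of a positive Lipschitz density with finite second moment. For $s\ge1$, a range that begins with the surface quasi-geostrophic kernel, we compute the limit and find that the mean-field equation disappears from it: only changes of the barycentre and of the variance have a cost. In particular, the exponent $\alpha=2$ is the sharp threshold in the plane.
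\end{abstract}

\noindent{\bf Keywords}: mean-field optimal control, $\Gamma$-convergence, singular interactions, point vortices, surface quasi-geostrophic equation

\section{Introduction}

To control a large population of interacting agents, one usually replaces it by an equation for its density. This is justified when the control problems for $N$ agents converge to the control problem for the density. We consider this question for the system
\begin{equation}\label{eq:state}
\dot x_i(t)=\frac1N\sum_{j\ne i}K(x_i(t)-x_j(t))+u_i(t),\qquad i=1,\dots,N,
\end{equation}
and the cost
\begin{equation}\label{eq:costN}
\cE^N(\xx,\uu):=\int_0^T L(\mu[\xx(t)])\dd t+\int_0^T\frac1N\sum_{i=1}^N|u_i(t)|^2\dd t,
\qquad \mu[\xx]:=\frac1N\sum_{i=1}^N\delta_{x_i}.
\end{equation}
The kernel $K$ is odd and may be unbounded at the origin. Formally, the limit problem is constrained by
\begin{equation}\label{eq:pde}
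\partial_t\mu_t+\nabla\cdot\big((K*\mu_t+v_t)\mu_t\big)=0
\end{equation}
and has cost
\begin{equation}\label{eq:cost}
\cE(\mu,v):=\int_0^TL(\mu_t)\dd t+\int_0^T\!\!\int|v_t|^2\dd\mu_t\dd t .
\end{equation}
Our main examples are the planar kernels
\begin{equation}\label{eq:Ks}
K_s(x):=\frac{x^\perp}{|x|^{s+2}},\qquad 0\le s<2 .
\end{equation}
Up to constants, \eqref{eq:pde} with $v=0$ is then the Euler equation for $s=0$, the surface quasi-geostrophic (SQG) equation for $s=1$, and the generalized SQG equation for the other values of $s$.

The control creates a difficulty that is absent from the usual mean-field limit. Very small displacements can change the interaction energy by any amount. However good the initial data are, the controller can therefore build microscopic structures and try to make them do macroscopic work. We show that its success is decided by the inverse-square singularity. For vortices, the results can be summarized as follows. We write $m(\mu)$ for the barycentre of $\mu$ and $\sigma(\mu)^2$ for its variance.

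\begin{theorem}\label{th:intro}
Let $K=K_s$ with $0\le s<2$, and let $L:\cP_2(\R^2)\to[0,\infty)$ be continuous. Draw the initial positions independently from an everywhere positive Lipschitz density $\theta_0$ with finite second moment. Then, almost surely, the infimum of \eqref{eq:costN} converges to the infimum $E(\theta_0)$ of \eqref{eq:cost} over the regular solutions of \eqref{eq:pde} starting from $\theta_0$ (Definition \ref{def:regular}). Moreover:
\begin{enumerate}
\item If $s<1$, trajectories of bounded control cost are relatively compact in $C([0,T];\cP_1(\R^2))$. Every limit satisfying the integrability condition \eqref{eq:FE}, which is automatic for $s=0$, solves \eqref{eq:pde} for some square integrable $v$.
\item If $s\ge1$, every continuous curve in $\cP_2(\R^2)$ that starts from $\theta_0$ and has constant $m$ and $\sigma$ is a uniform limit of trajectories whose control cost tends to zero. With $\ell(m,\sigma):=\inf\{L(\mu):m(\mu)=m,\ \sigma(\mu)=\sigma\}$,
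\begin{equation}\label{eq:reduced}
E(\theta_0)=\inf\int_0^T\Big(|\dot m(t)|^2+|\dot\sigma(t)|^2+\ell(m(t),\sigma(t))\Big)\dd t ,
\end{equation}
where the infimum runs over the $H^1$ curves in $\R^2\times[0,\infty)$ starting from $(m(\theta_0),\sigma(\theta_0))$.
\end{enumerate}
\end{theorem}

For SQG vortices, then, the mean-field problem gives the right value, but its equation imposes no constraint on limits of almost optimal trajectories beyond the balance of two moments. The problem with $2N$ state variables converges to a problem with three. The first item of the theorem does not depend on the Hamiltonian structure. We prove it in every dimension $d\ge2$, for arbitrary converging initial data and every odd kernel, continuous off the origin, with $|K(x)|\le C(1+|x|^{-\alpha})$ and $\alpha<2$ (Theorem \ref{th:sub}).

Consistency of deterministic mean-field optimal control was proved by Fornasier and Solombrino \cite{FS} for locally Lipschitz interactions and feedback controls. Our starting point is the paper of Fornasier, Lisini, Orrieri and Savar\'e \cite{FLOS}, who removed the regularity constraint on the controls and allowed merely continuous interactions. We use their formulation by $\Gamma$-convergence, and their idea of letting the control absorb the difference between the discrete and the limit fields. Further developments for nonsingular interactions include \cite{CLOS} and, with noise, \cite{Lacker,Munoz}. Controllability of a fixed number of vortices is studied in \cite{DG,AHY}.

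Without control, mean-field limits for singular first order systems have been obtained from the symmetrized weak formulation when $\alpha=1$ \cite{Delort,Schochet}, which in the presence of atoms leads to the defect measures of \cite{Poupaud}. Other methods use bounds on interparticle distances \cite{Hauray,HS}, modulated energies \cite{Duerinckx,Serfaty,NRS}, or duality for random data \cite{BDJ}. The distance, energy and randomness assumptions of these methods are not preserved by controls that are only bounded in mean square.

Our proofs rest on three constructions.
\begin{itemize}
\item For $\alpha<2$, we estimate the interaction across a hyperplane that is selected by a maximization problem and thereby avoids clusters. The device is in the spirit of Graf's partition of configuration space in $N$-body scattering \cite{Graf}, but its bounds are uniform in $N$. It produces the H\"older exponent $1/(1+\alpha)$, known for a fixed number of vortices from \cite{DGC}.
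\item To compare vortices with densities we replace points by radial blobs, a classical idea \cite{MP}. We let each radius grow at its own rate, so that the cost of the regularization is governed by the short-range energy. The opposite comparison uses Serfaty's commutator estimate \cite{Serfaty}.
\item For $s\ge1$, we use rigidly rotating elliptical vortices, found for SQG by Dritschel \cite{Dritschel}. At fixed mass and length, their angular velocity is unbounded as the width tends to zero. An array of thin ellipses can therefore turn like the slats of a blind, in almost no time and at almost no cost. We show that such turns generate all changes of density with fixed barycentre and variance. The conclusion resembles the flexibility of weak solutions obtained by convex integration \cite{DLS,BSV}, but here all densities are nonnegative.
\end{itemize}

Some questions remain open. We do not prove convergence of the values for ill-prepared data or for initial densities with vacuum. For $s<1$, we describe the $\Gamma$-limit at singular curves only as a relaxation. Sharpness of the exponent $2$ is proved only for $d=2$.

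Section 2 collects notation and known results, and Section 3 contains the precise statements. Section 4 deals with the finite system and its relation to regular solutions. Section 5 constructs the transfers of vanishing cost. The main theorems are proved in Section 6.

\section{Notation and preliminary results}

The horizon $T>0$ is fixed, and $N\ge2$. Absolutely continuous measures are identified with their densities. Constants $C$ may change from line to line.

\subsection{Probability measures and continuity equations}

We denote by $\cP_p=\cP_p(\R^d)$ the probability measures with finite $p$-th moment, endowed with the Wasserstein distance $W_p$; see \cite{AGS}. The functions
\[
m(\mu):=\int x\dd\mu,\qquad \sigma(\mu):=\Big(\int|x-m(\mu)|^2\dd\mu\Big)^{1/2}
\]
are continuous on $\cP_2$. The function $W_2^2$ is jointly convex under linear interpolation of measures.

We often construct a control separately on several components of a measure. Suppose that $\mu_t=\int\mu^\omega_t\dd P(\omega)$, where the $\mu^\omega$ are nonnegative and solve
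\[
\partial_t\mu^\omega+\nabla\cdot\big((F+v^\omega)\mu^\omega\big)=0
\]
with a common field $F$. Then $\mu$ solves the same equation with the control defined by $v\mu=\int v^\omega\mu^\omega\dd P$, and Jensen's inequality gives
\begin{equation}\label{eq:mix}
\int|v_t|^2\dd\mu_t\le\int\!\!\int|v_t^\omega|^2\dd\mu^\omega_t\dd P(\omega).
\end{equation}
If $\mu_t$ is the law at time $t$ of a random $H^1$ curve $X$, we can take $\mu_t^\omega=\delta_{X_t(\omega)}$. The right-hand side is then $\mathbb E|\dot X_t-F_t(X_t)|^2$.

Conversely, let $\mu$ be a narrowly continuous curve of probability measures solving $\partial_t\mu+\nabla\cdot(w\mu)=0$ with $w\in L^2(\mu_t\dd t)$. The superposition principle \cite[Theorem 8.2.1]{AGS} provides a random $H^1$ curve $X$ such that $X_t$ has law $\mu_t$ and $\dot X_t=w_t(X_t)$. If the local $W^{1,\infty}$ norms of $w_t$ are integrable in time, the flow of $w$ is defined on $[0,T]$ for $\mu_0$-a.e.\ initial point and transports $\mu_0$ to $\mu_t$ \cite[Proposition 8.1.8]{AGS}.

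\subsection{The vortex kernels}

In the plane we set $x^\perp=(-x_2,x_1)$ and $\nabla^\perp=(-\partial_2,\partial_1)$. Then $K_s=-\nabla^\perp g$, where $g(x)=|x|^{-s}/s$ for $s>0$ and $g(x)=-\log|x|$ for $s=0$. We also regard $g$ as a function of $|x|$. For $s\ge1$, $K_s$ is a principal value distribution. In all cases it is the sum of a compactly supported distribution and a bounded function, so it can be convolved with finite measures.

We fix an exponent
\begin{equation}\label{eq:beta}
\max\{s-1,0\}<\beta<1
\end{equation}
and a smooth radial probability density $\eta$ supported in the unit disc. We set $\eta_r=r^{-2}\eta(\cdot/r)$.

\begin{lemma}\label{le:kernel}
Let $0\le s<2$ and $r>0$.
\begin{enumerate}
\item[(a)] $|K_s*\eta_r(x)|\le C(r+|x|)^{-s-1}$.
\item[(b)] For every probability density $\theta$, $\ \int(r+|x-y|)^{-s-1}\theta(y)\dd y\le C(1+\|\theta\|_\infty)\,r^{-\beta}$.
\item[(c)] If $f\in L^1\cap C^{0,\gamma}$ with $\max\{s-1,0\}<\gamma\le1$, then $K_s*f$ is continuous and
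\[
\|K_s*f\|_\infty\le C\big(r^{1+\gamma-s}[f]_{C^{0,\gamma}}+r^{-s-1}\|f\|_{L^1}\big).
\]
\item[(d)] If $f\in C_c^\infty$ is radial about some point, then $\nabla\cdot(f\,K_s*f)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $K_s*\eta$ is smooth and is $O(|x|^{-s-1})$ at infinity, so (a) follows by scaling. For (b), use $(r+|z|)^{-s-1}\le r^{-\beta}|z|^{\beta-s-1}$ and $0<s+1-\beta<2$. For (c), split the integral at $|x-y|=r$ and subtract $f(x)$ in the inner part. The same bound shows that the truncated integrals converge uniformly. In (d), $g*f$ is radial, so $K_s*f$ is divergence free and orthogonal to $\nabla f$.
\end{proof}

\subsection{Modulated energy}

For a configuration $\xx$ of $N$ distinct points and a bounded density $\theta\in\cP_2(\R^2)$, let
\[
F_N(\xx,\theta):=\iint_{x\ne y}g(x-y)\dd(\mu[\xx]-\theta)^{\otimes2}(x,y).
\]
We need the following qualitative form of \cite[Proposition 1.1, Corollary 3.5 and Proposition 3.6]{Serfaty}.

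\begin{theorem}[Serfaty]\label{th:serfaty}
Let $0\le s<2$ and $\Lambda>0$. There is a sequence $\eps_N\to0$ with the following properties. If $\|\theta\|_{W^{1,\infty}}\le\Lambda$, then $F_N(\xx,\theta)+\eps_N\ge0$ and
\begin{gather*}
\Big|\iint_{x\ne y}(w(x)-w(y))\cdot\nabla g(x-y)\dd(\mu[\xx]-\theta)^{\otimes2}\Big|
\le C\|w\|_{W^{1,\infty}}\big(F_N(\xx,\theta)+\eps_N\big),\\
\Big|\int\varphi\dd(\mu[\xx]-\theta)\Big|\le C_\varphi\big(F_N(\xx,\theta)+\eps_N\big)^{1/2},
\end{gather*}
for every bounded Lipschitz field $w$ and every $\varphi\in C_c^\infty(\R^2)$.
\end{theorem}

\section{The optimal control problem and main results}

\paragraph{The constraints.}
Let $K:\R^d\setminus\{0\}\to\R^d$ be continuous, odd, and bounded outside the unit ball. We denote by $\sA^N$ the set of solutions $(\xx,\uu)$ of \eqref{eq:state} on $[0,T]$ such that $\xx$ is absolutely continuous, $\uu\in L^2$, and the points $x_i(t)$ are distinct for every $t$. The subset with $\xx(0)=\xx_0$ is $\sA^N(\xx_0)$.

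Suppose that a curve $\mu\in C([0,T];\cP_1)$ satisfies
\begin{equation}\label{eq:FE}
\int_0^T\!\!\iint_{0<|x-y|\le1}|x-y|\,|K(x-y)|\dd\mu_t(x)\dd\mu_t(y)\dd t<\infty .
\end{equation}
For $v\in L^2(\mu_t\dd t)$, we then understand \eqref{eq:pde} in symmetrized form: for all $t\in[0,T]$ and $\varphi\in C_c^\infty(\R^d)$,
\begin{equation}\label{eq:weak}
\int\varphi\dd(\mu_t-\mu_0)=\int_0^t\Big[\frac12\iint_{x\ne y}(\nabla\varphi(x)-\nabla\varphi(y))\cdot K(x-y)\dd\mu_\tau^{\otimes2}
+\int\nabla\varphi\cdot v_\tau\dd\mu_\tau\Big]\dd\tau .
\end{equation}
For the vortex kernels we also use a stronger notion of solution.

\begin{definition}\label{def:regular}
Let $K=K_s$. A \emph{regular pair} of duration $\tau$ consists of $\theta\in C([0,\tau];\cP_2(\R^2))$ and $v\in L^2(\theta_t\dd t)$ such that $K*\theta_t$ is a bounded continuous function for a.e.\ $t$,
\[
\int_0^\tau\|K*\theta_t\|_\infty^2\dd t<\infty,
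\]
and \eqref{eq:pde} holds in the sense of distributions. Its \emph{cost} is $\cC(\theta,v):=\int_0^\tau\!\int|v_t|^2\dd\theta_t\dd t$.
\end{definition}

Regular pairs can be restricted to subintervals and concatenated. Unless stated otherwise, their duration is $T$.

\paragraph{Cost functionals.}
Put $\cC^N(\uu):=\frac1N\sum_i\int|u_i|^2\dd t$. With the convention $\inf\emptyset=+\infty$, we define
\begin{align*}
J^N(\mu)&:=\inf\big\{\cC^N(\uu):(\xx,\uu)\in\sA^N,\ \mu[\xx]=\mu\big\},\\
J(\mu)&:=\inf\Big\{\int_0^T\!\!\int|v_t|^2\dd\mu_t\dd t:\ \eqref{eq:weak}\text{ holds}\Big\}\qquad\text{for $\mu$ satisfying \eqref{eq:FE}},\\
\Jreg(\mu)&:=\inf\big\{\cC(\mu,v):(\mu,v)\text{ is a regular pair}\big\}.
\end{align*}
We denote by $\bar J$ the lower semicontinuous envelope of $\Jreg$ in $C([0,T];\cP_2)$. Finally,
\[
J_*(\mu):=\int_0^T\Big(\Big|\frac{\mathrm d}{\mathrm dt}m(\mu_t)\Big|^2+\Big|\frac{\mathrm d}{\mathrm dt}\sigma(\mu_t)\Big|^2\Big)\dd t
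\]
if $t\mapsto(m(\mu_t),\sigma(\mu_t))$ belongs to $H^1$, and $J_*(\mu):=+\infty$ otherwise. A continuous running cost is a continuous perturbation of these functionals, so we omit it from the statements on $\Gamma$-convergence.

\paragraph{The minimum problems.}
Let $K=K_s$ and let $L:\cP_2(\R^2)\to[0,\infty)$ be continuous. We set
\[
E^N(\xx_0):=\inf_{\sA^N(\xx_0)}\cE^N,\qquad
E(\theta_0):=\inf\big\{\cE(\theta,v):(\theta,v)\text{ is a regular pair starting from }\theta_0\big\}.
\]
Our assumptions on the initial data are that
\begin{equation}\label{hp:density}
\theta_0\in\cP_2(\R^2)\cap W^{1,\infty}(\R^2),\qquad \theta_0>0\ \text{ everywhere},
\end{equation}
and that the configurations $\xx_0^N$ are \emph{well prepared}:
\begin{equation}\label{hp:prepared}
W_2(\mu[\xx_0^N],\theta_0)\to0,\qquad
\frac1{N^2}\sum_{i\ne j}g(x^N_{0,i}-x^N_{0,j})\to\iint g(x-y)\dd\theta_0^{\otimes2}.
\end{equation}
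By the strong law of large numbers for $U$-statistics, independent samples of $\theta_0$ satisfy \eqref{hp:prepared} almost surely.

\paragraph{Main results.}
The following three theorems contain Theorem \ref{th:intro}.

\begin{theorem}[Kernels below the threshold]\label{th:sub}
Let $d\ge2$. Let $K$ be odd and continuous on $\R^d\setminus\{0\}$, with
\begin{equation}\label{hp:alpha}
|K(z)|\le C(1+|z|^{-\alpha})\qquad\text{for some }\alpha\in(0,2).
\end{equation}
\begin{enumerate}
\item \textbf{Compactness.} If $(\xx^N,\uu^N)\in\sA^N$, $\sup_N\cC^N(\uu^N)<\infty$ and $\mu[\xx^N(0)]$ converges in $\cP_1$, then $(\mu[\xx^N])_N$ is relatively compact in $C([0,T];\cP_1)$.
\item \textbf{$\Gamma$-$\liminf$ inequality.} If $\mu^N\to\mu$ in $C([0,T];\cP_1)$ and $\mu$ satisfies \eqref{eq:FE}, then $\liminf_NJ^N(\mu^N)\ge J(\mu)$.
\item \textbf{$\Gamma$-$\limsup$ inequality.} Suppose that $\mu\in C([0,T];\cP_1)$ satisfies, with $|0|^{-\alpha}=+\infty$,
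\begin{equation}\label{eq:SI}
\int_0^T\!\!\int\Big(\int|x-y|^{-\alpha}\dd\mu_t(y)\Big)^2\dd\mu_t(x)\dd t<\infty .
\end{equation}
Then there are $\mu^N\to\mu$ in $C([0,T];\cP_1)$ with $\limsup_NJ^N(\mu^N)\le J(\mu)$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:SI} implies \eqref{eq:FE}, and it holds for curves of uniformly bounded densities. Condition \eqref{eq:FE} concerns only the limit curve. It allows atoms, and it is automatic if $\alpha\le1$.

\begin{theorem}[Vortices: $\Gamma$-convergence and convergence of the values]\label{th:vortex}
Let $K=K_s$ with $0\le s<2$.
\begin{enumerate}
\item $J^N$ $\Gamma$-converges to $\bar J$ in $C([0,T];\cP_2(\R^2))$.
\item If \eqref{hp:density} and \eqref{hp:prepared} hold, then $E^N(\xx_0^N)\to E(\theta_0)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Vortices at and above the threshold]\label{th:super}
Let $K=K_s$ with $1\le s<2$.
\begin{enumerate}
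\item $\bar J=J_*$ on all of $C([0,T];\cP_2(\R^2))$.
\item Assume \eqref{hp:density} and \eqref{hp:prepared}. For every $\mu\in C([0,T];\cP_2)$ with $\mu_0=\theta_0$ and $J_*(\mu)<\infty$, there are $(\xx^N,\uu^N)\in\sA^N(\xx_0^N)$ such that $\mu[\xx^N]\to\mu$ in $C([0,T];\cP_2)$ and $\cC^N(\uu^N)\to J_*(\mu)$.
\item For every bounded density $\theta_0\in\cP_2$, the value $E(\theta_0)$ is given by \eqref{eq:reduced}.
\end{enumerate}
\end{theorem}

\subsection{Examples}

\paragraph{Below the threshold.}
Theorem \ref{th:sub} applies to the attractive and repulsive kernels $\pm x/|x|^{\alpha+1}$ with $0<\alpha<2$, and to $K_s$ with $s<1$. In the latter case $\bar J=J$ on curves in $C([0,T];\cP_2)$ with uniformly bounded densities. Indeed, $K_s\in L^1+L^\infty$, so every solution of \eqref{eq:weak} along such a curve is regular, and $\bar J\le J$. The opposite inequality follows from Theorems \ref{th:sub}(2) and \ref{th:vortex}(1).

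\paragraph{A tracking problem.}
Assume \eqref{hp:density} and \eqref{hp:prepared}. Let $\bar\theta\ne\theta_0$ have the same barycentre and variance as $\theta_0$, and take $L=W_1(\cdot,\bar\theta)$. Then
\[
\lim_{N\to\infty}E^N(\xx_0^N)=0\quad\Longleftrightarrow\quad s\ge1 .
\]
For $s\ge1$, use the constant curve in \eqref{eq:reduced}. On the other hand, a sequence with $\cE^N\to0$ has no limit point in $C([0,T];\cP_1)$, since a limit would equal $\theta_0$ at $t=0$ and $\bar\theta$ for a.e.\ $t$. By Theorem \ref{th:sub}(1), no such sequence or subsequence exists for $s<1$. The same observation shows that Theorem \ref{th:sub}(1) fails for $K_1$, which has $\alpha=2$.

\paragraph{Radial curves.}
Let $\theta$ be a smooth nonconstant curve of compactly supported radial densities with constant variance. By Lemma \ref{le:kernel}(d), the interaction term in \eqref{eq:weak} vanishes, so $J(\theta)>0$. However, $J_*(\theta)=0$. Hence Theorem \ref{th:sub}(2) also fails at $\alpha=2$, even for smooth limits.

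\section{The finite dimensional problem}

\subsection{The interaction across a hyperplane}

In this subsection $K$ satisfies \eqref{hp:alpha}. Fix a unit vector $e$ and $\eps\in(0,1]$, and write $y_i=e\cdot x_i$. For $a\in\R$ define
\[
\Phi_a(\xx):=\max_{I\subset\{1,\dots,N\}}\Big\{\frac1N\sum_{i\in I}(y_i-a)+\frac\eps2\Big(\frac{\#I}N\Big)^2\Big\}.
\]
Clearly
\begin{equation}\label{eq:Phi}
0\le\Phi_a(\xx)-\int(e\cdot x-a)_+\dd\mu[\xx]\le\frac\eps2 .
\end{equation}
Let $I_a$ be the first maximizer in a fixed enumeration of the subsets. Set $q_a:=\#I_a/N$ and $a^*:=a-\eps q_a$.

\begin{lemma}\label{le:cut}
We have $I_a=\{i:y_i>a^*\}$, and $b^*-a^*\ge b-a$ whenever $b>a$. Moreover, for $0<r\le1$,
\begin{equation}\label{eq:cut}
\frac1{N^2}\sum_{\substack{i\in I_a,\ j\notin I_a\\|x_i-x_j|\le r}}|K(x_i-x_j)|\le C\eps^{-2}r^{2-\alpha},
\end{equation}
where $C$ depends only on the constants in \eqref{hp:alpha}.
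\end{lemma}

\begin{proof}
Let $S$ be a set of indices and $p=\#S/N$. Comparing $I_a$ with $I_a\setminus S$ or with $I_a\cup S$ gives
\[
\frac1N\sum_{i\in S}(y_i-a^*)\ge\frac\eps2p^2\quad\text{if }S\subset I_a,\qquad
\frac1N\sum_{i\in S}(a^*-y_i)\ge\frac\eps2p^2\quad\text{if }S\cap I_a=\emptyset .
\]
Singletons yield the description of $I_a$. Adding the optimality inequalities for $I_a$ and $I_b$ gives $(b-a)(q_a-q_b)\ge0$, which proves the second claim.

Now let $S$ consist of all indices on one side of $a^*$ with $|y_i-a^*|\le\varrho$. Then $p\varrho\ge\eps p^2/2$, so $p\le2\varrho/\eps$. If $i\in I_a$, $j\notin I_a$ and $|x_i-x_j|\le\varrho$, both $y_i$ and $y_j$ lie within $\varrho$ of $a^*$. Hence the pairs with $\varrho/2<|x_i-x_j|\le\varrho\le1$ contribute at most $C\eps^{-2}\varrho^{2-\alpha}$. Summing over $\varrho=2^{-k}r$, $k\ge0$, gives \eqref{eq:cut}.
\end{proof}

Let $(\xx,\uu)\in\sA^N$. Since $\Phi_a$ is a maximum of finitely many affine functions, $\Phi_a(\xx(t))$ is absolutely continuous. At a.e.\ time its derivative equals that of any affine function attaining the maximum. As $K$ is odd, the interactions inside $I_a$ cancel, and
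\begin{equation}\label{eq:dPhi}
\frac{\mathrm d}{\mathrm dt}\Phi_a(\xx)=\frac1N\sum_{i\in I_a}e\cdot\dot x_i
=\frac1{N^2}\sum_{i\in I_a,\,j\notin I_a}e\cdot K(x_i-x_j)+\frac1N\sum_{i\in I_a}e\cdot u_i .
\end{equation}
By Lemma \ref{le:cut}, for every $r\in(0,1]$,
\begin{equation}\label{eq:dPhi2}
\Big|\frac{\mathrm d}{\mathrm dt}\Phi_a(\xx)\Big|\le C\big(\eps^{-2}r^{2-\alpha}+q_ar^{-\alpha}\big)+q_a^{1/2}\Big(\frac1N\sum_i|u_i|^2\Big)^{1/2}.
\end{equation}
For $0<|t-t'|\le1$, the choice $r=\eps=|t-t'|^{1/(1+\alpha)}$ and \eqref{eq:Phi} give
\begin{equation}\label{eq:holder}
\Big|\int(e\cdot x-a)_+\dd\big(\mu[\xx(t)]-\mu[\xx(t')]\big)\Big|\le C|t-t'|^{\frac1{1+\alpha}}+\cC^N(\uu)^{1/2}|t-t'|^{1/2}.
\end{equation}
The constant is independent of $N$, $e$, $a$ and the initial configuration.

\subsection{From vortices to regular pairs}

For the rest of this section $K=K_s$ with $0\le s<2$.

\begin{lemma}\label{le:blob}
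Let $(\xx,\uu)$ be a collision-free solution of \eqref{eq:state} on a compact interval, with $\uu\in L^2$. Then $\theta^r:=\mu[\xx]*\eta_r$ belongs to a regular pair $(\theta^r,v^r)$ with $\limsup_{r\to0}\cC(\theta^r,v^r)\le\cC^N(\uu)$.
\end{lemma}

\begin{proof}
By Lemma \ref{le:kernel}(d), a radial blob is not changed by its own field. On the $i$-th blob we can therefore use the control
\[
\dot x_i-\frac1N\sum_{j\ne i}K*\eta_r(\cdot-x_j).
\]
The distances $|x_i-x_j|$ are bounded below, so this control differs from $u_i$ by $o(1)$ as $r\to0$, uniformly in time and on the blob. Now apply \eqref{eq:mix}.
\end{proof}

The next two lemmas allow us to correct initial and final states.

\begin{lemma}\label{le:glue}
Let $\theta,\theta'\in\cP_2$ be densities bounded by $\Lambda\ge1$, and let $W_2(\theta,\theta')\le\delta$ with $\delta>0$. There is a regular pair from $\theta$ to $\theta'$, of duration $3\delta^{1+\beta}$ and cost at most $C\Lambda^2\delta^{1-\beta}$, which stays within distance $2\delta$ of $\theta$.
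\end{lemma}

\begin{proof}
Let $(X,X')$ be an optimal coupling, and let $Y$ be independent of it with law $\eta$. We use three stages, each of duration $\delta^{1+\beta}$. First follow $X+rY$ with $r=t^{1/(1+\beta)}$. Then move at constant speed from $X+\delta Y$ to $X'+\delta Y$, keeping $r=\delta$. Finally run the first stage backwards, with $X'$ in place of $X$.

The laws of $(1-\lambda)X+\lambda X'$, $0\le\lambda\le1$, have densities bounded by $\Lambda$ \cite{McCann}. By Lemma \ref{le:kernel}(a,b), the field is at most $C\Lambda r^{-\beta}$ in all three stages. The $L^2$ norm of the speed is at most $r^{-\beta}$. Since $\int r^{-2\beta}\dd t\le C\delta^{1-\beta}$, the claim follows from \eqref{eq:mix}.
\end{proof}

\begin{lemma}\label{le:layer}
Let $\theta_0\in\cP_2$ be a bounded density, assume \eqref{hp:prepared}, and let $\eps>0$. For all large $N$ and small $r$, there is a regular pair from $\theta_0$ to $\mu[\xx_0^N]*\eta_r$ whose duration and cost are at most $\eps$, and which stays within distance $\eps$ of $\theta_0$.
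\end{lemma}

\begin{proof}
Write $x_i=x^N_{0,i}$ and $d_{ij}=|x_i-x_j|$. Fix $\delta>0$ and let $4r<\delta$. Define
\[
V_i(\varrho):=\delta^{-\beta}+\frac1N\sum_{j\ne i}(\varrho+d_{ij})^{-s-1},\qquad
\dot\varrho_i=V_i(\varrho_i),\qquad\varrho_i(0)=4r .
\]
If $\varrho_i\ge\varrho_k+d_{ik}$, then $V_i(\varrho_i)\le V_k(\varrho_k)$. Indeed, $\varrho_i+d_{ij}\ge\varrho_k+d_{kj}$ for $j\ne i,k$, and $\varrho_i+d_{ik}\ge\varrho_k+d_{ki}$. It follows that $|\varrho_i-\varrho_k|\le d_{ik}$ at all times. The radii $r_i:=\min\{\varrho_i,\delta\}$ satisfy the same inequality, and all of them equal $\delta$ at time $\tau:=\delta^{1+\beta}$.

Consider the curve
\[
\frac1N\sum_i\eta_{r_i(t)/4}(\cdot-x_i),\qquad0\le t\le\tau,
\]
run backwards in time. It goes from $\mu[\xx_0^N]*\eta_{\delta/4}$ to $\mu[\xx_0^N]*\eta_r$. If $z$ lies in the $i$-th blob and $j\ne i$, then
\[
r_j+|z-x_j|\ge r_j+d_{ij}-\frac{r_i}4\ge\max\{r_i,d_{ij}\}-\frac{r_i}4\ge\frac{r_i+d_{ij}}4 .
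\]
By Lemma \ref{le:kernel}(a), the field of the other blobs at $z$ is at most $CV_i(r_i)$. The speed of contraction of the $i$-th blob has the same bound, and its own field needs no compensation. Since $\dot r_i=V_i(r_i)$ until $r_i$ reaches $\delta$, the cost is at most
\[
\frac CN\sum_i\int_0^\tau V_i(r_i)^2\dd t\le\frac CN\sum_i\Big(\int_0^\delta V_i(\varrho)\dd\varrho+\tau V_i(\delta)^2\Big).
\]
By $W_1$ convergence and Lemma \ref{le:kernel}(b), $\max_iV_i(\delta)\le C\delta^{-\beta}$ for large $N$. Moreover,
\[
\frac1N\sum_i\int_0^\delta V_i(\varrho)\dd\varrho=\delta^{1-\beta}+\frac1{N^2}\sum_{i\ne j}\big(g(d_{ij})-g(d_{ij}+\delta)\big).
\]
The function $g(|\cdot|+\delta)$ is Lipschitz. Hence, by \eqref{hp:prepared}, the upper limit of the cost as $N\to\infty$ is bounded, uniformly in $r$, by
\[
C\delta^{1-\beta}+C\iint\big(g(|x-y|)-g(|x-y|+\delta)\big)\dd\theta_0^{\otimes2}.
\]
This tends to zero with $\delta$.

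For large $N$, the density $\mu[\xx_0^N]*\eta_{\delta/4}$ is bounded by $\|\theta_0\|_\infty+1$, and the whole curve lies within $\delta$ of $\theta_0$. We join $\theta_0$ to this density by Lemma \ref{le:glue} and take $\delta$ small.
\end{proof}

\subsection{From regular pairs to vortices}

\begin{proposition}\label{pr:realize}
Assume \eqref{hp:density} and \eqref{hp:prepared}, and let $(\theta,v)$ be a regular pair starting from $\theta_0$. There are $(\xx^N,\uu^N)\in\sA^N(\xx_0^N)$ such that
\[
\mu[\xx^N]\to\theta\ \text{ in }C([0,T];\cP_2),\qquad\limsup_{N\to\infty}\cC^N(\uu^N)\le\cC(\theta,v).
\]
\end{proposition}

\begin{proof}
Set $w:=K*\theta+v$.

\medskip\noindent STEP 1: (\textbf{Lipschitz velocities.})
Suppose first that the $\theta_t$ are bounded in $W^{1,\infty}$ and that $w\in L^2(0,T;W^{1,\infty})$. Suppose also that the flux $w\theta$ is supported in a fixed ball and belongs to $L^2(0,T;C^k)$ for every $k$.

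We use the feedback $u_i=v_t(x_i)$, where $v_t=w_t-K*\theta_t$ is continuous and $\|v_t\|_\infty\in L^2(0,T)$. Carath\'eodory's theorem gives a local solution. With $F_N=F_N(\xx(t),\theta_t)$, the system reads
\[
\dot x_i=w_t(x_i)-\frac N2\nabla^\perp_{x_i}F_N .
\]
The second term does not contribute to the derivative of $F_N$. Since $\theta$ is transported by $w$,
\[
\frac{\mathrm d}{\mathrm dt}F_N=\iint_{x\ne y}(w_t(x)-w_t(y))\cdot\nabla g(x-y)\dd(\mu[\xx(t)]-\theta_t)^{\otimes2}.
\]
The function $g*\theta_0$ is Lipschitz, so \eqref{hp:prepared} gives $F_N(\xx_0^N,\theta_0)\to0$. By Theorem \ref{th:serfaty} and Gronwall's lemma, $F_N$ is bounded on the interval of existence and tends to zero uniformly there. Since $K$ is odd and $z\cdot K(z)=0$,
\begin{equation}\label{eq:second}
\frac{\mathrm d}{\mathrm dt}\int|x|^2\dd\mu[\xx(t)]=2\int x\cdot v_t\dd\mu[\xx(t)].
\end{equation}
The second moments are therefore bounded, uniformly in $N$. For fixed $N$, bounded positions and bounded $F_N$ exclude collisions, so the solution exists on $[0,T]$.

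If $t_N\to t$, Theorem \ref{th:serfaty} shows that $\mu[\xx^N(t_N)]\to\theta_t$ narrowly. Symmetrizing the truncated kernels gives $\int x\cdot K*\theta_t\dd\theta_t=0$, so $\theta$ also satisfies \eqref{eq:second}. Passing to the limit in the integrated form of \eqref{eq:second}, we find that the second moments converge too. Hence $\mu[\xx^N]\to\theta$ in $C([0,T];\cP_2)$. Dominated convergence gives $\cC^N(\uu^N)\to\cC(\theta,v)$.

\medskip\noindent STEP 2: (\textbf{Approximation with the same initial density.})
Now let $(\theta,v)$ be any regular pair starting from $\theta_0$. Let $X$ be the random curve given by the superposition principle, and let $Y$ be independent of it with law $\eta$. Fix $\eps\in(0,1)$ and $R>1$. Let $p_R$ be the projection onto the closed disc $\bar B_{2R}$. Let $\chi_R\in C_c^\infty(B_{2R};[0,1])$ equal $1$ on $B_R$, with $|\nabla\chi_R|\le2$.

Since $\theta_0$ is positive and continuous, we can choose $0<\eps'<\min\{\eps,1/R\}$ such that
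\[
\rho:=\theta_0-(1-1/R)\,(\chi_R\theta_0)*\eta_{\eps'}>0\quad\text{everywhere}.
\]
The $W^{1,\infty}$ norm of $\rho$ is bounded independently of the parameters, and $\int(1+|x|^2)\rho\dd x\to0$ as $R\to\infty$. Set
\[
Z_t:=\begin{cases}X_0+(\eps+t)Y,&\eps'-\eps\le t\le0,\\ p_R(X_t)+\eps Y,&0\le t\le T,\end{cases}
\qquad
\hat\theta_t:=\rho+(1-1/R)\,\mathbb E\big[\chi_R(X_0)\,\delta_{Z_t}\big].
\]
The two definitions of $Z_0$ agree where $\chi_R(X_0)\ne0$, and $\hat\theta_{\eps'-\eps}=\theta_0$. The flux
\[
(1-1/R)\,\mathbb E\big[\chi_R(X_0)\dot Z_t\,\delta_{Z_t}\big]
\]
is supported in a fixed ball and belongs to $L^2_tC^k_x$ for every $k$. The densities $\hat\theta_t$ are uniformly Lipschitz and satisfy $\hat\theta_t\ge\rho>0$. Step 1 therefore applies to $\hat\theta$ and the corresponding control, after we shift time by $\eps-\eps'$ and restrict to $[0,T]$.

\medskip\noindent STEP 3: (\textbf{Convergence of the costs.})
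For $t\le0$, the Lipschitz constant of $\hat\theta_t$ is bounded in terms of $\theta_0$ alone, and $|\dot Z_t|\le1$. By Lemma \ref{le:kernel}(c) and \eqref{eq:mix}, this interval costs at most $C\eps$. The interval $[0,T]$ costs at most
\[
\int_0^T\Big(\mathbb E\big|\dot Z_t-K*\hat\theta_t(Z_t)\big|^2+\int|K*\hat\theta_t|^2\rho\dd x\Big)\dd t .
\]
Let $R\to\infty$ with $\eps$ fixed. Then $\hat\theta_t\to\theta_t*\eta_\eps$ in $L^1$, uniformly in $t\in[0,T]$ and with bounded Lipschitz constants. By Lemma \ref{le:kernel}(c), the fields converge uniformly. Since $|\dot Z_t|\le|\dot X_t|$, the last expression tends to
\[
\int_0^T\mathbb E\big|w_t(X_t)-(K*\theta_t*\eta_\eps)(X_t+\eps Y)\big|^2\dd t .
\]
By Definition \ref{def:regular} and dominated convergence, this tends to $\cC(\theta,v)$ as $\eps\to0$. In the same iterated limit the shifted curves tend to $\theta$ in $C([0,T];\cP_2)$, because $\mathbb E\sup_t|X_t|^2<\infty$. A diagonal argument concludes the proof.
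\end{proof}

\section{Transfers of vanishing cost}

In this section $K=K_s$ with $1\le s<2$. Let $\cD$ be the set of bounded densities in $\cP_2(\R^2)$.

\begin{definition}
Let $O\subset\cP_2$ be open and let $\theta,\theta'\in\cD\cap O$. We write $\theta\leadsto\theta'$ in $O$ if there are regular pairs from $\theta$ to $\theta'$, with values in $O$, whose durations and costs tend to zero.
\end{definition}

This relation is transitive. By Lemma \ref{le:glue}, it is enough to find such pairs whose endpoints have uniformly bounded densities and converge to $\theta$ and $\theta'$ in $\cP_2$. We call this fact the \emph{closure property}. Our aim is the following result.

\begin{proposition}\label{pr:free}
Let $\theta,\theta'\in\cD$ have the same barycentre and variance. Then $\theta\leadsto\theta'$ in every open set that contains the segment $\{(1-\lambda)\theta+\lambda\theta':0\le\lambda\le1\}$.
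\end{proposition}

\subsection{Rotating ellipses}

Fix $a>0$. For $0<b\le a/2$, consider the probability density
\[
H_b(x):=\frac{c_s}{ab}\Big(1-\frac{x_1^2}{a^2}-\frac{x_2^2}{b^2}\Big)_+^{s/2}.
\]
It is H\"older continuous with exponent $s/2>s-1$, so Lemma \ref{le:kernel}(c) applies. The potential of $H_b$ is quadratic on its support. For $s=1$ this fact goes back to Hertz's theory of elastic contact and underlies \cite{Dritschel}; see \cite{AJS} for related formulas with other exponents. We include a proof because we need the dependence on $b$.

\begin{lemma}\label{le:ellipse}
There is a continuous function $\omega:(0,a/2]\to(0,\infty)$ such that
\begin{equation}\label{eq:rot}
\nabla\cdot(H_b\,K*H_b)=\nabla\cdot\big(H_b\,\omega(b)x^\perp\big),\qquad\lim_{b\to0}\omega(b)=+\infty .
\end{equation}
With constants independent of $b$,
\begin{equation}\label{eq:sup}
\omega(b)\le Cb^{-\beta},\qquad0\le g*H_b\le C(1+\omega(b)),
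\end{equation}
and, if $|x_2|\ge b+D$ with $D>0$,
\begin{equation}\label{eq:far}
g*H_b(x)\le CD^{-\beta},\qquad|K*H_b(x)|\le CD^{-1-\beta}.
\end{equation}
\end{lemma}

\begin{proof}
We first check that, for $|y|<l$,
\begin{equation}\label{eq:1d}
\int_{-l}^l|t-y|^{1-s}(l^2-t^2)^{s/2}\dd t=\frac{\pi s}{2\sin(\pi s/2)}\big(l^2-(s-1)y^2\big).
\end{equation}
With principal branches, $f(z)=(z-y)^{1-s}(z-l)^{s/2}(z+l)^{s/2}$ is holomorphic off $[-l,l]$. Its boundary values on this interval satisfy $\operatorname{Im}f(t\pm i0)=\pm\sin(\pi s/2)|f(t)|$. The coefficient of $1/z$ in its expansion at infinity is $-\frac s2(l^2-(s-1)y^2)$. Contracting a large circle onto the interval gives \eqref{eq:1d}.

Let $A=\operatorname{diag}(a,b)$ and $h=g*H_b$, and suppose that $\bar x:=A^{-1}x$ satisfies $|\bar x|<1$. In polar coordinates about $x$,
\[
h(x)=\frac1s\int_0^\pi\!\!\int_\R|r|^{1-s}H_b(x+re_\vartheta)\dd r\dd\vartheta,\qquad e_\vartheta=(\cos\vartheta,\sin\vartheta).
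\]
Substitute $e_\vartheta=Ae_\phi/|Ae_\phi|$, so that $\mathrm d\vartheta=ab\,|Ae_\phi|^{-2}\dd\phi$. Put
\[
y=\bar x\cdot e_\phi,\qquad l^2=1-|\bar x|^2+y^2,\qquad r=|Ae_\phi|(t-y).
\]
Then $1-|A^{-1}(x+re_\vartheta)|^2=l^2-t^2$. By \eqref{eq:1d} there is $\kappa=\kappa(s)>0$ such that
\begin{align*}
h(x)&=\kappa\int_0^\pi|Ae_\phi|^{-s}\big(1-|\bar x|^2+(2-s)(\bar x\cdot e_\phi)^2\big)\dd\phi\\
&=\kappa(P+Q)(1-|\bar x|^2)+\kappa(2-s)(P\bar x_1^2+Q\bar x_2^2),
\end{align*}
where
\[
P=\int_0^\pi\frac{\cos^2\phi\dd\phi}{(a^2\cos^2\phi+b^2\sin^2\phi)^{s/2}},\qquad
Q=\int_0^\pi\frac{\sin^2\phi\dd\phi}{(a^2\cos^2\phi+b^2\sin^2\phi)^{s/2}} .
\]
Define
\[
\omega(b):=\frac{2\kappa(2-s)(Q-P)}{a^2-b^2}.
\]
On the ellipse, $h+\omega|x|^2/2$ is an affine function of $|\bar x|^2$. Therefore
\[
H_b\,(K*H_b-\omega x^\perp)=-H_b\nabla^\perp\big(h+\omega|x|^2/2\big)
\]
is the orthogonal gradient of a $C^1$ function of $|\bar x|^2$, and it is divergence free.

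Since $b<a$, the weight $|Ae_\phi|^{-s}$ increases strictly with $\sin^2\phi$, so $Q>P$. We also have $P\le\pi a^{-s}$. As $b\downarrow0$,
\[
Q\uparrow a^{-s}\int_0^\pi\sin^2\phi\,|\cos\phi|^{-s}\dd\phi=+\infty,
\]
because $s\ge1$. This proves \eqref{eq:rot}.

The remaining bounds use the inequality
\begin{equation}\label{eq:split}
|z|^{-s}\le|z_1|^{\beta-s}|z_2|^{-\beta},\qquad\text{where }0<s-\beta<1 .
\end{equation}
Applied to $z=Ae_\phi$, it gives $Q\le Cb^{-\beta}$. The first marginal of $H_b$ is bounded and supported in $[-a,a]$, independently of $b$. Thus \eqref{eq:split} and $|z|^{-1}\le|z_2|^{-1}$ give \eqref{eq:far}.

Finally, let $\Pi=[-a,a]\times[-b,b]$. Then $c\mathbf 1_{\Pi/2}\le abH_b\le C\mathbf 1_\Pi$ for some $c>0$. The function $g*\mathbf 1_\Pi$ is largest at the origin, because $g$ decreases in both $|x_1|$ and $|x_2|$. Its value there is $2^{2-s}g*\mathbf 1_{\Pi/2}(0)$. Hence $h\le Ch(0)=C\kappa(P+Q)\le C(1+\omega)$.
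\end{proof}

\subsection{A quarter turn}

Let $e$ be a unit vector. Denote by $n_{a,e}$ the probability measure on the segment $\{te:|t|\le a\}$ with linear density proportional to $(1-t^2/a^2)^{(s+1)/2}$. It is the weak limit, as $b\to0$, of the ellipses $H_b$ with major axis along $e$.

A \emph{blind} in an open disc $B$ is a triple $(\nu,a,e)$ with the following properties:
\begin{itemize}
\item $\nu\ne0$ is a nonnegative measure on a line parallel to $e-e^\perp$, with continuous and compactly supported linear density;
\item the closed $a$-neighbourhood of $\supp\nu$ is contained in $B$.
\end{itemize}
We write $|\nu|$ for the mass of $\nu$. In oblique coordinates, $\nu*n_{a,e}$ and $\nu*n_{a,e^\perp}$ are products of continuous functions of one variable. In particular, they belong to $C_c(B)$.

\begin{lemma}\label{le:blind}
Let $(\nu,a,e)$ be a blind in $B$. Suppose that $\theta=\rho+\nu*n_{a,e}$ belongs to $\cD$, with $\rho\ge0$, and set $\theta'=\rho+\nu*n_{a,e^\perp}$. Then $\theta\leadsto\theta'$ in the open $W_2$-ball $O$ of centre $\theta$ and radius $2\diam(B)|\nu|^{1/2}$.
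\end{lemma}

\begin{proof}
The curves constructed below leave $\rho$ fixed and keep the remaining mass in $B$. They therefore stay within $\diam(B)|\nu|^{1/2}$ of $\theta$. We can approximate $\rho$, together with its second moment, by uniformly bounded nonnegative functions in $C_c^\infty$ of the same mass. By the closure property we may thus assume $\rho\in C_c^\infty$. Then $|\nabla\rho|^2\le2\|D^2\rho\|_\infty\,\rho$. Constants below may depend on $\rho$ and on the blind, but not on the large integer $n$.

\medskip\noindent STEP 1: (\textbf{The slats.})
Let $c_1,\dots,c_n\in\supp\nu$ be the quantiles of $\nu/|\nu|$ of orders $(i-\frac12)/n$. As $\nu$ has a bounded linear density, there is $c>0$ such that
\[
|c_i-c_j|\ge8b_0|i-j|,\qquad b_0:=c/n .
\]
Set $\tau:=n^{-1-\beta}$. For $b_*\in(0,b_0]$, let $b(t)$ be the continuous function that equals $b_0$ at $t=0$ and $t=\tau$, equals $b_*$ on $[\tau/3,2\tau/3]$, and is affine on the two remaining intervals. Put
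\[
\Omega(t):=\frac{|\nu|}n\,\omega(b(t)),\qquad\phi(t):=\int_0^t\Omega(t')\dd t' .
\]
The angle $\phi(\tau)$ depends continuously on $b_*$. For $b_*=b_0$ it is $O(n^{-2})$ by \eqref{eq:sup}, and it tends to infinity as $b_*\to0$. We choose $b_*$ so that $\phi(\tau)=\pi/2$.

Let $\rho_i(t)$ be $|\nu|/n$ times the ellipse $H_{b(t)}$, centred at $c_i$, with major axis obtained by rotating $e$ counterclockwise through $\phi(t)$. We consider the curve
\[
\theta^n_t:=\rho+\sum_{i=1}^n\rho_i(t),\qquad0\le t\le\tau .
\]
For fixed $n$, its field is continuous and uniformly bounded by Lemma \ref{le:kernel}(c).

The major axes are parallel and form an angle in $[\pi/4,3\pi/4]$ with the line of centres. The lines containing the $i$-th and $j$-th axes are therefore at distance at least $4b_0|i-j|$. In particular, the slats $\rho_i$ have disjoint supports. At times $0$ and $\tau$ their densities are bounded independently of $n$. Moreover, $\theta^n_0\to\theta$ and $\theta^n_\tau\to\theta'$ in $\cP_2$. By the closure property, it remains to find controls whose cost tends to zero.

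\medskip\noindent STEP 2: (\textbf{The control on the slats.})
By \eqref{eq:rot}, the field of $\rho_i$ produces exactly its rotation with angular velocity $\Omega$. The change of width is produced by a linear field $z_i$ directed along the minor axis. On $\supp\rho_i$ it satisfies $|z_i|\le|\dot b|\le3b_0/\tau\le Cn^\beta$. On $\rho_i$ we use the control
\[
v_i:=z_i-K*\rho-\sum_{j\ne i}K*\rho_j .
\]
By \eqref{eq:far}, on $\supp\rho_i$ the last sum is bounded by
\[
\frac Cn\sum_{k\ge1}(kb_0)^{-1-\beta}\le Cn^\beta .
\]
The total cost of the slats is at most $C\tau n^{2\beta}=Cn^{\beta-1}$, which tends to zero.

\medskip\noindent STEP 3: (\textbf{The control on the background.})
The slats sweep through $\rho$, and their field is very large. To keep $\rho$ at rest, however, we only need to make its flux divergence free. Let $h:=g*\sum_i\rho_i$, and on $\{\rho>0\}$ use the control
\[
v_\rho:=-K*\rho-h\,\frac{\nabla^\perp\rho}\rho .
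\]
Then
\[
\rho\,(K*\theta^n+v_\rho)=-\rho\nabla^\perp h-h\nabla^\perp\rho=-\nabla^\perp(\rho h)
\]
has zero divergence. Since $|\nabla\rho|^2\le C\rho$, the cost of $v_\rho$ is at most
\[
C\tau+C\int_0^\tau\!\!\int_{\supp\rho}h^2\dd x\dd t .
\]

Given a point $x$, let $i$ be the index of the nearest axis line. The $j$-th line is at distance at least $2b_0|i-j|$ from $x$. Using \eqref{eq:sup} for $\rho_i$ and \eqref{eq:far} for the other slats, we obtain
\[
h(t,x)\le\frac Cn\Big(1+\omega(b(t))+\sum_{k=1}^n(kb_0)^{-\beta}\Big)\le C(1+\Omega(t)).
\]
Fix $1<p<2/s$. Since $g\in L^p_{\rm loc}$, Minkowski's inequality gives $\|h(t)\|_{L^p(\supp\rho)}\le C$. As $0<2-p<1$, H\"older's inequality in time yields
\[
\int_0^\tau\!\!\int_{\supp\rho}h^2\dd x\dd t\le C\int_0^\tau(1+\Omega)^{2-p}\dd t\le C\tau^{p-1}\Big(\tau+\frac\pi2\Big)^{2-p}\longrightarrow0 .
\]
We combine the controls $v_i$ and $v_\rho$ by \eqref{eq:mix}.
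\end{proof}

\subsection{Composition of quarter turns}

\begin{proof}[Proof of Proposition \ref{pr:free}]\leavevmode

\medskip\noindent STEP 1: (\textbf{The available increments.})
Let $B$ be an open disc. Let $\cK\subset C_0(B)$ be the convex cone of finite sums of functions $\nu*(n_{a,e^\perp}-n_{a,e})$, where $(\nu,a,e)$ ranges over the blinds in $B$. We claim that the uniform closure of $\cK$ contains every $f\in C_0(B)$ orthogonal to $1,x_1,x_2$ and $|x|^2$.

If this failed for some $f$, the Hahn--Banach theorem would give a finite signed measure $\Xi$ on $B$ that is nonnegative on $\cK$ and satisfies $\langle\Xi,f\rangle<0$. Let $0\le\psi\in C_c^\infty(B)$. Slicing $\psi$ along the lines parallel to $e-e^\perp$ shows that, for small $a$,
\[
\langle\Xi,\psi*(n_{a,e^\perp}-n_{a,e})\rangle\ge0 .
\]
Dividing by $a^2$ and letting $a\to0$, we get $(\partial_{e^\perp}^2-\partial_e^2)\Xi\ge0$ in the sense of distributions. Replacing $e$ by $e^\perp$ gives equality, for every $e$. Hence $\partial_1^2\Xi=\partial_2^2\Xi$ and $\partial_1\partial_2\Xi=0$. It follows that all third derivatives of $\Xi$ vanish, and that $\Xi$ is a linear combination of $1,x_1,x_2,|x|^2$. This contradicts $\langle\Xi,f\rangle<0$.

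\medskip\noindent STEP 2: (\textbf{Positive densities.})
Let $O$ be an open set containing the segment. Assume that $\theta$ and $\theta'$ are continuous and positive, and that $\theta'-\theta\in C_c(B)$ for some disc $B$. By Step 1 there are $f_k\in\cK$ converging uniformly to $\theta'-\theta$. Each $f_k$ has zero integral. For large $k$, the segment from $\theta$ to $\theta+f_k$ is a compact subset of $O$, and its elements are bounded below on $B$ by a positive constant.

Fix such a $k$, and write $f_k$ as a finite sum associated with blinds $(\nu_l,a_l,e_l)$. Turn the blinds $(\nu_l/M,a_l,e_l)$ one after the other, and repeat this cycle $M$ times. Every intermediate density differs from a point of the segment by a function that is supported in $B$ and is uniformly $O(1/M)$. For large $M$, it therefore dominates the next blind to be turned, and the ball in Lemma \ref{le:blind} is contained in $O$. By transitivity, $\theta\leadsto\theta+f_k$ in $O$. The closure property gives $\theta\leadsto\theta'$ in $O$.

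\medskip\noindent STEP 3: (\textbf{General densities.})
Approximate $\theta$ and $\theta'$ in $\cP_2$ by uniformly bounded densities $\tilde\theta_k,\tilde\theta_k'\in C_c(\R^2)$. After translations and dilations that tend to the identity, these have the same barycentre and variance as $\theta$. Let $G$ be a Gaussian density. For large $k$, Step 2 applies in $O$ to
\[
(1-1/k)\tilde\theta_k+G/k\qquad\text{and}\qquad(1-1/k)\tilde\theta_k'+G/k .
\]
We conclude by the closure property.
\end{proof}

\section{Proof of the main theorems}

\subsection{Kernels below the threshold}

\begin{proof}[Proof of Theorem \ref{th:sub}]\leavevmode

\medskip\noindent\textbf{Compactness.}
Write $\mu^N=\mu[\xx^N]$. By \eqref{eq:holder} with $a=0$, the first moments of $\mu^N_t$ are bounded by a constant $M$. Since $a^*\ge a-1$, we have $q_a\le M/(a-1)$ for $a>1$. The initial measures have uniformly integrable first moments. Thus \eqref{eq:Phi} and \eqref{eq:dPhi2} give
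\[
\limsup_{a\to\infty}\ \sup_{N,t}\int(e\cdot x-a)_+\dd\mu_t^N\le\frac\eps2+CT\eps^{-2}r^{2-\alpha}.
\]
Let $r\to0$ and then $\eps\to0$, taking for $e$ the coordinate vectors and their opposites. We find that all the $\mu^N_t$ lie in one compact subset of $\cP_1$.

The functions $\mu\mapsto\int(e\cdot x-a)_+\dd\mu$ are continuous on $\cP_1$. They determine all one-dimensional projections of $\mu$, so they separate points. Suppose that the curves $\mu^N$ were not equicontinuous in $W_1$. We could then find $N_k$ and $|t_k-t_k'|\to0$ such that $\mu^{N_k}_{t_k}$ and $\mu^{N_k}_{t_k'}$ converge to different limits, contradicting \eqref{eq:holder}. The Arzel\`a--Ascoli theorem now applies.

\medskip\noindent\textbf{The $\liminf$ inequality.}
We may assume that the lower limit is finite. Along a subsequence, $\mu^N=\mu[\xx^N]$ with $(\xx^N,\uu^N)\in\sA^N$, and $\cC^N(\uu^N)$ tends to this lower limit. By the Cauchy--Schwarz inequality, the measures $\frac1N\sum_iu_i^N\delta_{x_i^N}\dd t$ are bounded and tight. Their variation on a time interval of length $\delta$ is $O(\delta^{1/2})$. By \cite[Theorem 5.4.4]{AGS}, a further subsequence converges narrowly to $v_t\mu_t\dd t$, with
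\[
\int_0^T\!\!\int|v_t|^2\dd\mu_t\dd t\le\lim_N\cC^N(\uu^N).
\]
It remains to prove \eqref{eq:weak}.

First let $\varphi(x)=\zeta(e\cdot x)$ with $\zeta\in C_c^\infty(\R)$. Define
\[
\Psi(\xx):=\int\zeta''(a)\Phi_a(\xx)\dd a,\qquad\xi_i:=\int\zeta''(a)\mathbf 1_{\{i\in I_a\}}\dd a .
\]
Since $\zeta(y)=\int\zeta''(a)(y-a)_+\dd a$, estimate \eqref{eq:Phi} gives $|\Psi(\xx)-\int\varphi\dd\mu[\xx]|\le C\eps$. Lemma \ref{le:cut} gives
\begin{equation}\label{eq:xi}
|\xi_i-\zeta'(y_i)|\le\eps\|\zeta''\|_\infty,\qquad|\xi_i-\xi_j|\le\|\zeta''\|_\infty|y_i-y_j| .
\end{equation}
The first bound holds because $a-\eps\le a^*\le a$. For the second, note that the set of $a$ for which $a^*$ lies between $y_i$ and $y_j$ has diameter at most $|y_i-y_j|$. Integrating \eqref{eq:dPhi} against $\zeta''$, we obtain
\begin{equation}\label{eq:dPsi}
\frac{\mathrm d}{\mathrm dt}\Psi(\xx)=\frac1{2N^2}\sum_{i\ne j}(\xi_i-\xi_j)\,e\cdot K(x_i-x_j)+\frac1N\sum_i\xi_i\,e\cdot u_i .
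\end{equation}

Let $0<r<R\le1$. Set $K^R(z):=\chi(|z|/R)K(z)$, where $\chi:[0,\infty)\to[0,1]$ is continuous, vanishes near $0$, and equals $1$ on $[1,\infty)$. We estimate the contribution of $K-K^R$ to \eqref{eq:dPsi} by \eqref{eq:cut} for pairs at distance at most $r$, and by the second bound in \eqref{eq:xi} for the others. It is at most
\[
C\eps^{-2}r^{2-\alpha}+C\iint_{r\le|x-y|\le R}|x-y|\,|K(x-y)|\dd(\mu_t^N)^{\otimes2}.
\]
The last integrand, extended by zero, is bounded and upper semicontinuous. In the term containing the bounded continuous kernel $K^R$, and in the control term, we replace $\xi_i$ by $\zeta'(y_i)$. After integration in time, the resulting error is at most $C_R\eps$.

Integrate \eqref{eq:dPsi} over $[0,t]$. Let $N\to\infty$, then $r\to0$, and then $\eps\to0$. We find that \eqref{eq:weak} holds with $K^R$ in place of $K$, up to an error bounded by
\[
C\int_0^T\!\!\iint_{0<|x-y|\le R}|x-y|\,|K(x-y)|\dd\mu_t^{\otimes2}\dd t .
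\]
By \eqref{eq:FE} we can let $R\to0$, which proves \eqref{eq:weak} for $\varphi=\zeta(e\cdot x)$. Truncation and dominated convergence extend the identity to $\varphi(x)=\exp(ik\cdot x)$. Fourier inversion extends it to all $\varphi\in C_c^\infty(\R^d)$.

\medskip\noindent\textbf{The $\limsup$ inequality.}
Assume \eqref{eq:SI}, and let $v\in L^2(\mu_t\dd t)$ satisfy \eqref{eq:weak}. Then $w:=K*\mu+v$ belongs to $L^2(\mu_t\dd t)$ and transports $\mu$. Let $G$ be the standard Gaussian density and $G_\eps$ its rescaling. The curve $\mu^\eps:=\mu*G_\eps$ is transported by $w^\eps:=((w\mu)*G_\eps)/\mu^\eps$, whose local $W^{1,\infty}$ norms are in $L^2(0,T)$. By \eqref{eq:mix},
\begin{equation}\label{eq:gauss}
\int|w^\eps_t-K*\mu^\eps_t|^2\dd\mu_t^\eps\le\iint|w_t(x)-K*\mu^\eps_t(x+\eps y)|^2\dd\mu_t(x)\,G(y)\dd y .
\end{equation}
For $z\ne0$ we have $K*G_\eps(z+\eps y)\to K(z)$ as $\eps\to0$. Since $\alpha<d$, we also have
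\[
|K*G_\eps(z+\eps y)|\le C\big(1+(\eps+|z+\eps y|)^{-\alpha}\big)\le C(1+|y|)^\alpha(1+|z|^{-\alpha}).
\]
By \eqref{eq:SI} and dominated convergence, the time integral of the right-hand side of \eqref{eq:gauss} tends to $\int_0^T\!\int|v_t|^2\dd\mu_t\dd t$. It is therefore enough to approximate $\mu^\eps$ for fixed $\eps$.

The flow $X_t$ of $w^\eps$ is defined up to time $T$ on an open set of full $\mu^\eps_0$-measure. Let $Q$ be a finite union of closed dyadic cubes in this set. Let $\lambda_0$ be the normalized restriction of $\mu_0^\eps$ to $Q$, and set $\lambda_t:=(X_t)_\sharp\lambda_0$. Then $\lambda_t\le\mu_t^\eps/\mu_0^\eps(Q)$. As $Q$ exhausts the open set, $\lambda_t\to\mu^\eps_t$ in $\cP_1$ and in $L^1$, uniformly in $t$ and with bounded densities. Hence $K*\lambda\to K*\mu^\eps$ uniformly, and
\[
\limsup_Q\int_0^T\!\!\int|w^\eps_t-K*\lambda_t|^2\dd\lambda_t\dd t\le\int_0^T\!\!\int|w_t^\eps-K*\mu_t^\eps|^2\dd\mu_t^\eps\dd t .
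\]

Fix $Q$. Since $\lambda_0$ is bounded, there are configurations in $Q$ with mutual distances at least $cN^{-1/d}$ whose empirical measures tend to $\lambda_0$. To construct them, divide $Q$ into cubes of slowly vanishing side, and place the appropriate number of points on a grid inside each cube. Transport these points by $X_t$. Their trajectories stay in a fixed compact set, and by Gronwall's lemma their distances remain at least $c'N^{-1/d}$. Consequently, for $r\le1$,
\[
\frac1N\sum_{j:\,0<|x_i-x_j|\le r}|K(x_i-x_j)|+\int_{|x_i-y|\le r}|K(x_i-y)|\dd\lambda_t(y)\le Cr^{d-\alpha}.
\]
The empirical measures converge to $\lambda$ uniformly in time, and $K$ is continuous away from $0$. Thus the controls defined by \eqref{eq:state} satisfy $u_i=(w^\eps_t-K*\lambda_t)(x_i)+o(1)$, uniformly in $i$ and $t$. Their cost tends to $\int_0^T\!\int|w_t^\eps-K*\lambda_t|^2\dd\lambda_t\dd t$. A diagonal argument completes the proof.
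\end{proof}

\subsection{$\Gamma$-convergence for vortices}

\begin{proof}[Proof of Theorem \ref{th:vortex}(1)]
Let $\mu^N\to\mu$ in $C([0,T];\cP_2)$. By Lemma \ref{le:blob}, there are $r_N\to0$ such that
\[
\Jreg(\mu^N*\eta_{r_N})\le J^N(\mu^N)+1/N .
\]
Since $\mu^N*\eta_{r_N}\to\mu$, it follows that $\liminf_NJ^N(\mu^N)\ge\bar J(\mu)$.

Conversely, let $(\theta,v)$ be a regular pair. The curves $\theta*G_\eps$ converge to $\theta$ and belong to regular pairs. By \eqref{eq:gauss} and dominated convergence, now justified by Definition \ref{def:regular}, the upper limit of their costs is at most $\cC(\theta,v)$. Their initial densities satisfy \eqref{hp:density}, and so admit well-prepared configurations. By Proposition \ref{pr:realize}, the $\Gamma$-upper limit of $J^N$ at $\theta*G_\eps$ is at most the corresponding cost. The $\Gamma$-upper limit is lower semicontinuous, so it is bounded by $\Jreg$ and hence by $\bar J$.
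\end{proof}

\begin{proof}[Proof of Theorem \ref{th:super}(1) and (2)]\leavevmode

\medskip\noindent\textbf{The lower bound.}
Let $(\xx,\uu)\in\sA^N$, let $m$ and $\sigma$ be the moments of $\mu[\xx]$, and put $\bar u=\frac1N\sum_iu_i$. Since $K$ is odd and $z\cdot K(z)=0$,
\[
\dot m=\bar u,\qquad\sigma\dot\sigma=\frac1N\sum_i(x_i-m)\cdot(u_i-\bar u).
\]
By the Cauchy--Schwarz inequality,
\[
|\dot m|^2+|\dot\sigma|^2\le|\bar u|^2+\frac1N\sum_i|u_i-\bar u|^2=\frac1N\sum_i|u_i|^2 .
\]
Thus $J_*\le J^N$. As $J_*$ is lower semicontinuous, Theorem \ref{th:vortex}(1) gives
\begin{equation}\label{eq:lower}
J_*\le\bar J\le\Jreg .
\end{equation}

\medskip\noindent\textbf{The upper bound.}
Let $J_*(\mu)<\infty$. We prove the following claim.
\begin{quote}
$(*)$ There are regular pairs $(\theta^k,v^k)$ such that $\theta^k\to\mu$ in $C([0,T];\cP_2)$ and $\limsup_k\cC(\theta^k,v^k)\le J_*(\mu)$. If $\mu_0\in\cD$, they can be chosen with $\theta^k_0=\mu_0$.
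\end{quote}
Write $m(t)=m(\mu_t)$ and $\sigma(t)=\sigma(\mu_t)$. Fix $\delta>0$ and set $\sigma_\delta:=\sigma+\delta$. Let
\[
\cS:=\{\vartheta\in\cP_2:m(\vartheta)=0,\ \sigma(\vartheta)=1\}.
\]
The empirical measures of finite configurations of distinct points that belong to $\cS$ are dense in $\cS$.

Take such a configuration of $n$ points, and let $\yy(\cdot)$ be the local solution of the uncontrolled $n$-vortex system that passes through it at time $0$. Its empirical measure remains in $\cS$. For $t$ near a given $t'\in[0,T]$, set
\[
x_i(t):=m(t)+\sigma_\delta(t)\,y_i\Big(\int_{t'}^t\sigma_\delta(\tau)^{-s-2}\dd\tau\Big).
\]
By the homogeneity of $K$, this solves \eqref{eq:state} with $n$ agents and $u_i=\dot m+\dot\sigma y_i$. Moreover,
\[
\frac1n\sum_i|u_i|^2=|\dot m|^2+|\dot\sigma|^2 .
\]
We can choose the configuration so that $W_2(\mu[\xx(t)],\mu_t)<2\delta$ at $t=t'$, and hence for $t$ near $t'$. By compactness, there is a partition $0=t_0<\dots<t_q=T$ such that each closed subinterval carries a trajectory with these properties.

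Apply Lemma \ref{le:blob} to these finitely many trajectories, with one small radius $r\le\delta$. We obtain regular pairs on the subintervals, at distance less than $3\delta$ from $\mu$, with total cost at most $J_*(\mu)+\delta$.

At an interior point $t_l$ of the partition, the left and right densities are bounded. Both have barycentre $m(t_l)$ and variance $\sigma_\delta(t_l)^2+r^2\sigma(\eta)^2$. The segment between them lies in the open ball of centre $\mu_{t_l}$ and radius $3\delta$. By Proposition \ref{pr:free}, we can insert transfers inside these balls, with total duration and total cost at most $\delta$.

If $\mu_0\in\cD$, we add two pieces at the beginning. Dilate $\mu_0$ about $m(0)$ so that its variance becomes $\sigma_\delta(0)^2+r^2\sigma(\eta)^2$. The dilated density is bounded by $\|\mu_0\|_\infty$ and lies within $2\delta$ of $\mu_0$. Lemma \ref{le:glue} joins $\mu_0$ to it, and Proposition \ref{pr:free} joins it to the initial density of the first regular pair.

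Concatenate all the pieces and restrict the result to $[0,T]$. As $\delta\to0$, the total inserted duration and the total inserted cost tend to zero. Since $\mu$ is uniformly continuous, $(*)$ follows.

Together, $(*)$ and \eqref{eq:lower} give $\bar J=J_*$. For assertion (2), combine $(*)$ with Proposition \ref{pr:realize} by a diagonal argument. The $\Gamma$-$\liminf$ inequality shows that the resulting costs converge to $J_*(\mu)$.
\end{proof}

\subsection{Convergence of the values}

\begin{proof}[Proof of Theorem \ref{th:vortex}(2)]
The functional $\mu\mapsto\int_0^TL(\mu_t)\dd t$ is continuous on $C([0,T];\cP_2)$. Proposition \ref{pr:realize} therefore gives $\limsup_NE^N(\xx_0^N)\le E(\theta_0)$.

For the opposite inequality, take $\eps\in(0,T)$ so small that $L\le L(\theta_0)+1$ within distance $\eps$ of $\theta_0$. Let $N$ be large and let $(\xx,\uu)\in\sA^N(\xx_0^N)$. Follow the regular pair of Lemma \ref{le:layer} from $\theta_0$ to $\mu[\xx_0^N]*\eta_r$. Continue with the pair of Lemma \ref{le:blob}, and stop at time $T$. Since $L\ge0$, stopping early does not increase the cost. Letting $r\to0$ gives
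\[
E(\theta_0)\le\eps\,(L(\theta_0)+2)+\cE^N(\xx,\uu).
\]
Take the infimum over $(\xx,\uu)$, then let $N\to\infty$ and $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:super}(3)]
By $(*)$ and \eqref{eq:lower},
\[
E(\theta_0)=\inf\Big\{\int_0^TL(\mu_t)\dd t+J_*(\mu):\ \mu\in C([0,T];\cP_2),\ \mu_0=\theta_0\Big\}.
\]
Since $L(\mu)\ge\ell(m(\mu),\sigma(\mu))$, this is at least the right-hand side of \eqref{eq:reduced}.

Conversely, let $(m,\sigma)$ be a competitor in \eqref{eq:reduced}, and put $D_t(y):=m(t)+\sigma(t)y$. Let $(\vartheta_j)_{j\ge0}$ be dense in $\cS$, with $(D_0)_\sharp\vartheta_0=\theta_0$. The continuous functions
\[
\ell_k(t):=\min_{j\le k}L\big((D_t)_\sharp\vartheta_j\big)
\]
decrease to $\ell(m(t),\sigma(t))$. Given $\eps>0$, choose $k$ such that $\int_0^T\ell_k\dd t\le\int_0^T\ell(m,\sigma)\dd t+\eps$. By uniform continuity, there is a step function $j(t)\le k$ with $L((D_t)_\sharp\vartheta_{j(t)})\le\ell_k(t)+\eps$.

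The convex hull of $\vartheta_0,\dots,\vartheta_k$ is a compact subset of $\cS$. Hence $L((D_t)_\sharp\vartheta)$ is bounded for $\vartheta$ in this hull and $t\in[0,T]$. Interpolate linearly on short intervals near $t=0$ and near the jumps of $j$. This gives a continuous curve $\vartheta(t)$ in $\cS$ with $\vartheta(0)=\vartheta_0$, such that $\mu_t:=(D_t)_\sharp\vartheta(t)$ satisfies
\[
\int_0^TL(\mu_t)\dd t\le\int_0^T\ell(m,\sigma)\dd t+(T+2)\eps .
\]
The curve $\mu$ starts from $\theta_0$, and $J_*(\mu)=\int_0^T(|\dot m|^2+|\dot\sigma|^2)\dd t$. Letting $\eps\to0$ proves \eqref{eq:reduced}.
\end{proof}

\end{document}
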